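# Spectral Sums with Diminishing Returns on Weighted Networks: A Copositivity Characterization and Its Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy algorithms that weaken a network by deleting nodes or edges owe their $(1-1/e)$ guarantee to diminishing returns, and their objectives are often sums $\sum_i F(\lambda_i)$ over the adjacency eigenvalues. We determine which continuous functions $F$, normalized by $F(0)=0$, give diminishing returns on all non-negatively weighted undirected networks with spectrum in the domain $(-R,R)$ of $F$. Such a function must be a power series $\sum_\ell a_\ell x^\ell$. For edge deletion, the exact condition is $a_\ell\ge0$ for all $\ell\ge2$, so the objective must be a non-negative sum over subgraphs. For node deletion, the exact condition is that the Hankel matrix $[(i+j)a_{i+j}]_{i,j\ge1}$ is *copositive*. This class strictly contains the two previously known classes and their sums. The same conditions are exact for unweighted networks if the common edge weight may be arbitrarily small. Finally, for polynomial $F$, recognizing diminishing returns under node deletion is coNP-complete on weighted networks and coNP-hard on ordinary 0/1 networks.

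## 1 INTRODUCTION

Immunizing a population and finding the critical parts of an infrastructure both call for a few nodes or edges whose removal reduces connectivity as much as possible. Exhaustive search is out of reach, so the usual method is to delete the element of largest impact and repeat. When the connectivity measure has diminishing returns, this attains a $(1-1/e)$ fraction of the best possible reduction [14].

Chen, Peng, Ying and Tong [6] use two descriptions of a connectivity measure. Their guarantees concern non-negative sums over *subgraphs*, which have diminishing returns by [5]. Their algorithm, CONTAIN, takes a function of the *eigenvalues* as its input. The descriptions agree for the number of triangles and for the exponential sum behind natural connectivity. However, the algorithm can be run on any eigen-function, whether or not it counts subgraphs.

This raises two questions. First, *which spectral sums have diminishing returns, and is subgraph counting the only way to obtain them?* Two sufficient conditions are known for a sum $\sum_iF(\lambda_i)$. One is that $F$ has non-negative Taylor coefficients. The other, for node deletion, is that $F'$ is operator monotone [1, 8]. To our knowledge, no necessary and sufficient condition has been given for adjacency matrices. Second, *can one tell efficiently whether a proposed objective qualifies?*

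We answer both questions for weighted undirected networks. The contributions are as follows.

- *Exact limits.* For continuous $F$, diminishing returns on all weighted networks forces $F$ to be a power series. Under node deletion, the property is equivalent to copositivity of a Hankel matrix of its coefficients (Theorem 1). Under edge deletion, it is equivalent to being a non-negative subgraph sum (Theorem 5). Both theorems also hold for unweighted networks with an arbitrarily small common edge weight.
- *Complexity of recognition.* For polynomials on weighted networks, the edge test only reads the signs of the coefficients, while the node test is coNP-complete. The node test remains coNP-hard on 0/1 networks (Theorem 6).
- *Sharp results for concrete measures.* On weighted networks, the exponential sum minus $\theta$ times the triangle count has diminishing returns exactly for $\theta\le1$ under edge deletion, and exactly for $\theta\le1+\sqrt{2/3}$ under node deletion. On 0/1 networks, $\sum_i|\lambda_i|^q$ with $q>0$ has diminishing returns exactly when $q$ is an even integer.

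## 2 PROBLEM DEFINITION

This section defines the measures and the property under study. Table 1 lists the notation.

**Table 1: Main Symbols.**

| Symbol | Meaning |
|---|---|
| $G$, $\mathbf A$ | an undirected network and its weighted adjacency matrix |
| $\lVert\mathbf M\rVert$ | spectral radius of a symmetric matrix $\mathbf M$ |
| $\mathbf M_{-u}$ | $\mathbf M$ without row and column $u$ |
| $F$, $(-R,R)$ | a function and its domain |
| $C_F(G)$ | the spectral sum $\operatorname{tr}F(\mathbf A)$ |
| $I(\mathcal X)$ | impact of deleting the set $\mathcal X$ |
| $D_{uv}(\mathbf M)$ | second difference at nodes $u,v$ |
| $\mathbf H$, $Q$ | Hankel matrix of $F$ and its quadratic form |

### 2.1 Network Connectivity Measures

Fix $0<R\le\infty$ and a continuous function $F:(-R,R)\to\mathbb R$ with $F(0)=0$. A *weighted network* is a symmetric, entrywise non-negative matrix $\mathbf A$ with zero diagonal and $\|\mathbf A\|<R$. It is *unweighted at scale $\beta$* if all its nonzero entries equal $\beta$. A *0/1 network* is the case $\beta=1$. Deleting nodes or edges does not increase $\|\mathbf A\|$.

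The *subgraph sums* of [5, 6] are the measures
$$C(G)=\sum_{\pi\subseteq G}f(\pi),\qquad f\ge0, \tag{1}$$
where $\pi$ ranges over the subgraphs of $G$, carrying their edge weights. The *spectral sum* of $F$ is
$$C_F(G)=\operatorname{tr}F(\mathbf A)=\sum_iF(\lambda_i(\mathbf A)).$$
The normalization $F(0)=0$ says that isolated nodes contribute nothing. Adding a constant to $F$ changes neither the optimal deletion sets of a given size nor the greedy choices.

### 2.2 Diminishing Returns

For a set $\mathcal X$ of nodes, or of edges, let $I(\mathcal X)=C(G)-C(G\setminus\mathcal X)$. The measure has *diminishing returns* on $G$ if $I$ is non-decreasing and submodular.

**Problem 1. Recognizing Diminishing Returns.**
**Given:** *(1) a function $F$; and (2) an operation, node deletion or edge deletion.*
**Output:** *whether $C_F$ has diminishing returns on every weighted network.*

For distinct indices $u,v$ of a symmetric matrix $\mathbf M$ with $\|\mathbf M\|<R$, put
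$$D_{uv}(\mathbf M)=\operatorname{tr}F(\mathbf M)-\operatorname{tr}F(\mathbf M_{-u})-\operatorname{tr}F(\mathbf M_{-v})+\operatorname{tr}F(\mathbf M_{-u,-v}).$$
The node impact function is submodular exactly when all these differences are non-negative on all induced subnetworks.

We sum over the whole spectrum because a measure that depends only on the $r$ eigenvalues of largest magnitude, for fixed $r$, can have diminishing returns on all weighted networks only trivially. Indeed, add to $G$ a collection of $r$ disjoint new edges with a common weight in $(\|\mathbf A\|,R)$. Deleting all elements of $G$ now has zero impact. By diminishing returns, it still has zero impact after the new part is deleted. So every impact in $G$ is zero.

### 2.3 Greedy Strategy

Given a budget $k$, the greedy strategy deletes an element of largest current impact $k$ times. Under diminishing returns, its output $\mathcal X$ satisfies [14]
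$$I(\mathcal X)\ge(1-1/e)\max_{|\mathcal Y|\le k}I(\mathcal Y). \tag{2}$$
Each positive result below therefore gives Eq. (2) for the corresponding measure, with impacts evaluated exactly.

## 3 FUNDAMENTAL LIMITS

In this section, we describe the obstacles to a characterization and then treat the two operations in turn.

### 3.1 Theoretic Challenges

Suppose that $F(x)=\sum_{\ell\ge1}a_\ell x^\ell$ on $(-R,R)$. Define
$$h_\ell=\ell a_\ell,\qquad \mathbf H=[h_{i+j}]_{i,j\ge1},\qquad Q(\mathbf p)=\sum_{i,j\ge1}h_{i+j}p_ip_j .$$
The matrix $\mathbf H$ is *copositive* if $Q(\mathbf p)\ge0$ for every finitely supported $\mathbf p\ge0$.

For $0<\rho<R$ we have $h_\ell=O(\rho^{-\ell})$. Hence $Q$ converges absolutely and is continuous in the norm $\|\mathbf p\|_\rho=\sum_i|p_i|\rho^{-i}$. In particular, copositivity gives $Q(\mathbf p)\ge0$ for every $\mathbf p\ge0$ of finite norm.

The two known sufficient conditions are special cases of copositivity. Non-negative coefficients make $\mathbf H$ entrywise non-negative. If $F'$ is operator monotone on $(-R,R)$, Loewner's representation (see [8, Section 2]) gives
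$$h_\ell=\int s^{\ell-2}\,d\mu(s)\qquad(\ell\ge2) \tag{3}$$
for a finite positive measure $\mu$ on $[-1/R,1/R]$. Then $\mathbf H$ is positive semidefinite.

There are two obstacles to a converse. First, a continuous function need not have Taylor coefficients, and smoothing by a shift of the spectrum leaves the class of adjacency matrices. Second, every non-negative test vector $\mathbf p$ must be realized by a network whose edges all have the same weight and whose spectral radius stays below $R$.

### 3.2 Fundamental Limit #1: Node Deletion

**Theorem 1. Node Deletion.** *Let $F:(-R,R)\to\mathbb R$ be continuous with $F(0)=0$. The following are equivalent.*

*(a) $C_F$ has diminishing returns under node deletion on every weighted network.*

*(b) There are arbitrarily small $\beta>0$ for which this holds on every unweighted network at scale $\beta$.*

*(c) $F(x)=\sum_{\ell\ge1}a_\ell x^\ell$ on all of $(-R,R)$, and $\mathbf H$ is copositive.*

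Thus, if (c) fails, there is an unweighted counterexample at every sufficiently small scale. The proof uses three lemmas. The first is an application of the standard equitable partition construction.

**Lemma 2. Simulating Node Weights and Loops.** *Assume (b). Let $\mathbf A_0$ be the 0/1 adjacency matrix of a simple graph, let $0\le d_x<w_x$ for each node $x$, and put*
$$\mathbf M=\operatorname{diag}(\mathbf d)+\mathbf W^{1/2}\mathbf A_0\mathbf W^{1/2},\qquad\mathbf W=\operatorname{diag}(\mathbf w).$$
*If $\|\mathbf M\|<R$, then $D_{uv}(\mathbf M)\ge0$ for all $u\ne v$.*

*Proof.* Take a scale $\beta$ from (b). Replace each node $x$ by a class of $m_x=2\lceil w_x/(2\beta)\rceil$ nodes. On this class, place a regular graph of degree $e_x=\lfloor d_x/\beta\rfloor$. One exists because $m_x$ is even and $e_x<m_x$. Join the classes of adjacent nodes completely, and give every edge weight $\beta$.

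The vectors that are constant on each class form an invariant subspace. In the basis of normalized class indicators, the new adjacency matrix acts there as a matrix $\mathbf M_\beta$. Its diagonal entries are $\beta e_x$ and its other entries are $\beta\sqrt{m_xm_y}\,\mathbf A_0(x,y)$. Hence $\mathbf M_\beta\to\mathbf M$ as $\beta\to0$.

The remaining eigenvalues come from vectors that are supported on a single class $x$ and sum to zero. They depend only on the graph inside that class, and have magnitude at most $d_x\le\|\mathbf M\|$. So the network has spectral radius below $R$ for small $\beta$.

Apply submodularity to the classes of $u$ and $v$. The remaining eigenvalues cancel in the second difference, leaving $D_{uv}(\mathbf M_\beta)\ge0$. Let $\beta\to0$ and use the continuity of $F$. □

**Lemma 3. Analyticity.** *If (b) holds, then $F$ is the sum of a power series on all of $(-R,R)$.*

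*Proof.* See the Appendix. □

The third lemma explains the quadratic form. A closed walk through two marked nodes splits into two walks between them. In an undirected network, both halves are counted by the same sequence.

**Lemma 4. Interaction of Two Nodes.** *Let $F$ be a power series on $(-R,R)$, let $\mathbf A$ be symmetric and non-negative, and let $\mathbf w\ge0$ satisfy $\|\mathbf W^{1/2}\mathbf A\mathbf W^{1/2}\|<R$. Put*
$$\Phi(\mathbf w)=\operatorname{tr}F(\mathbf W^{1/2}\mathbf A\mathbf W^{1/2})=\sum_\ell a_\ell\operatorname{tr}(\mathbf W\mathbf A)^\ell .$$
*The series on the right is analytic near $\mathbf w$, and for $u\ne v$,*
$$\frac{\partial^2\Phi}{\partial w_u\partial w_v}=Q(\mathbf p),\qquad p_i=\big(\mathbf A(\mathbf W\mathbf A)^{i-1}\big)(u,v)\ge0. \tag{4}$$
*Moreover, $\|\mathbf p\|_\rho<\infty$ for some $\rho<R$.*

*Proof.* On a complex neighborhood of $\mathbf w$, the spectral radius of $\mathbf W\mathbf A$ stays below some $\sigma<R$. The series converges uniformly there and may be differentiated term by term. Also $p_i=O(\sigma^i)$, which gives the last assertion.

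The matrices $\mathbf T_i=\mathbf A(\mathbf W\mathbf A)^{i-1}$ are symmetric. The product rule gives
$$\frac{\partial}{\partial w_u}\operatorname{tr}(\mathbf W\mathbf A)^\ell=\ell\,\mathbf T_\ell(u,u),\qquad
\frac{\partial}{\partial w_v}\mathbf T_\ell(u,u)=\sum_{\substack{i+j=\ell\\ i,j\ge1}}\mathbf T_i(u,v)\mathbf T_j(v,u).$$
Multiplying by $a_\ell$ and summing proves Eq. (4). □

*Proof of Theorem 1.* Clearly (a) implies (b).

**(c) implies (a).** Given a weighted network $\mathbf A$, let $w_u,w_v$ range over $[0,1]$ and set all other node weights to 1. Since $F(0)=0$, setting a weight to zero has the same effect on $\Phi$ as deleting the node. Lemma 4 and copositivity give
$$D_{uv}(\mathbf A)=\int_0^1\!\!\int_0^1\frac{\partial^2\Phi}{\partial w_u\partial w_v}\,dw_u\,dw_v\ge0 .$$
This holds for every network, so $I$ is submodular. The marginal impact of a node is therefore smallest when all other nodes have been deleted. It then equals $F(0)=0$, so $I$ is non-decreasing.

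**(b) implies (c).** Lemma 3 supplies the power series. Suppose that $Q(\mathbf p)<0$ for some $\mathbf p\ge0$ supported on $\{1,\dots,m\}$. After increasing $p_1$ slightly and rescaling, we may assume $p_1=1$. Put $\kappa=\max_ip_i\ge1$.

For a positive integer $t$, build a node-weighted graph $\Gamma_t$ as follows.

- Start with an edge $uv$, and give $u$ and $v$ weight $\delta$.
- For each $i\ge2$ with $p_i>0$, add $t^{i-1}$ paths of length $i$ from $u$ to $v$. All paths are internally disjoint.
- On each such path, give the first internal node weight $p_i/t$ and every other internal node weight $1/t$.

We apply Lemma 4 to the 0/1 adjacency matrix of $\Gamma_t$ with these node weights. At $\delta=0$, the weighted matrix consists of disjoint paths. Its spectral radius is at most $2\kappa/t$, which is below $R$ for large $t$.

Let $\mathbf p^{(t)}$ be the sequence in Eq. (4) at $\delta=0$. Its $j$th entry sums, over the walks of length $j$ from $u$ to $v$, the product of the weights at the internal positions. Thus $p^{(t)}_1=1$. For $j\ge2$, a contributing walk stays within a single added path. A path of length $i$ carries no such walk if $j<i$, one walk of weight $p_i/t^{i-1}$ if $j=i$, and at most $2^j$ walks of weight at most $(\kappa/t)^{j-1}$ if $j>i$. Therefore
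$$0\le p_j^{(t)}-p_j\le(2\kappa)^j\sum_{2\le i\le\min(m,\,j-1)}t^{\,i-j}. \tag{5}$$
For any fixed $0<\rho<R$, this gives
$$\|\mathbf p^{(t)}-\mathbf p\|_\rho\le\sum_{i=2}^m\Big(\frac{2\kappa}{\rho}\Big)^i\sum_{r\ge1}\Big(\frac{2\kappa}{\rho t}\Big)^r\longrightarrow0\qquad(t\to\infty).$$
Fix a large $t$ with $Q(\mathbf p^{(t)})<0$. For small $\delta>0$, the matrix $\mathbf M$ of the weighted graph $\Gamma_t$ has $\|\mathbf M\|<R$. Displaying only the variables $w_u,w_v$, we obtain
$$D_{uv}(\mathbf M)=\Phi(\delta,\delta)-\Phi(0,\delta)-\Phi(\delta,0)+\Phi(0,0)=\delta^2Q(\mathbf p^{(t)})+O(\delta^3). \tag{6}$$
This is negative for small $\delta$, contradicting Lemma 2. □

### 3.3 Fundamental Limit #2: Edge Deletion

For edges, the subgraph framework already contains every continuous spectral sum with diminishing returns on weighted networks.

**Theorem 5. Edge Deletion.** *Let $F:(-R,R)\to\mathbb R$ be continuous with $F(0)=0$. The following are equivalent.*

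*(a) $C_F$ has diminishing returns under edge deletion on every weighted network.*

*(b) There are arbitrarily small $\beta>0$ for which this holds on every unweighted network at scale $\beta$.*

*(c) $F(x)=\sum_{\ell\ge1}a_\ell x^\ell$ on $(-R,R)$, with $a_\ell\ge0$ for all $\ell\ge2$.*

*(d) $C_F$ is a subgraph sum as in Eq. (1).*

*(e) On every weighted network, the node impact function is a coverage function. That is, $I(\mathcal X)=\sum_{\mathcal U:\,\mathcal U\cap\mathcal X\ne\emptyset}c_{\mathcal U}$ for numbers $c_{\mathcal U}\ge0$ indexed by node sets.*

*Proof.* Assume (c). The weight of a walk is the product of its edge weights. For a subgraph $\pi$, let $\omega_\ell(\pi)$ be the total weight of the closed walks of length $\ell$ whose nodes and edges form exactly $\pi$. Since $\operatorname{tr}\mathbf A=0$, the choice $f(\pi)=\sum_{\ell\ge2}a_\ell\omega_\ell(\pi)$ gives (d).

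Under (d), the impact of a set is the total value of the subgraphs that it meets. This gives (a) and (e). Also, (a) implies (b).

**(b) implies (c).** Let $E(\mathcal X)$ be the set of edges incident to a node set $\mathcal X$. The node impact of $\mathcal X$ equals the edge impact of $E(\mathcal X)$. We have
$$E(\mathcal X\cup\mathcal Y)=E(\mathcal X)\cup E(\mathcal Y),\qquad E(\mathcal X\cap\mathcal Y)\subseteq E(\mathcal X)\cap E(\mathcal Y).$$
So monotonicity and submodularity together pass from edges to nodes. By Theorem 1, $F$ is a power series and $\mathbf H$ is copositive. The diagonal of $\mathbf H$ gives $a_\ell\ge0$ for even $\ell$.

For $\ell=2m+1\ge3$, take the $\ell$-cycle at scale $\beta$. Choose edges $e,e'$ separated by arcs of $m-1$ and $m$ edges. The second difference at $e,e'$ is the contribution of the closed walks that use both. If such a walk misses an edge of the cycle, it traverses $e$, $e'$ and one of the arcs at least twice each. Its length is then at least $2(m+1)>\ell$. The shortest contributing walks are therefore the $2\ell$ rooted, oriented tours of the cycle. Hence
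$$2\ell a_\ell\beta^\ell+O(\beta^{\ell+1})\ge0$$
for arbitrarily small $\beta$, and $a_\ell\ge0$.

**(e) implies (c).** Coverage functions have diminishing returns, so Theorem 1 gives the power series and $a_2\ge0$. For $\ell\ge3$, take the $\ell$-cycle at scale $\beta$, with node set $\mathcal V$. Inclusion–exclusion gives
$$c_{\mathcal V}=\sum_{\mathcal U\subseteq\mathcal V}(-1)^{\ell-|\mathcal U|}C_F(G[\mathcal U]).$$
This is the contribution of the closed walks that visit every node, namely $2\ell a_\ell\beta^\ell+O(\beta^{\ell+1})$. Again $a_\ell\ge0$. □

## 4 RECOGNITION AND ANALYSIS

In this section, we determine the complexity of Problem 1 for polynomials. Here $R=\infty$, and $F$ is given by the full list of its rational coefficients.

### 4.1 Algorithmic Challenges

For edge deletion, Theorem 5 reduces Problem 1 to a sign check. For node deletion, Theorem 1 reduces it to copositivity of a finite matrix. Deciding copositivity of a rational symmetric matrix is coNP-complete [13], but this does not settle our case, because a Hankel matrix of order $n$ has only $2n-1$ free entries. A negative entry placed at one position is repeated along its whole anti-diagonal, and a reduction must neutralize all the unwanted copies.

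### 4.2 Proof and Analysis

**Theorem 6. Complexity of Recognition.** *Given a rational polynomial $F$ with $F(0)=0$, it is coNP-complete to decide whether $C_F$ has diminishing returns under node deletion on all weighted networks. The same question for all 0/1 networks is coNP-hard.*

*Proof.* The first problem is in coNP by Theorem 1 and [13].

For hardness, take a graph on $\{1,\dots,n\}$ with adjacency matrix $\mathbf A_0$ and independence number $\alpha$, and an integer $1\le k\le n$. Deciding whether $\alpha\le k$ is coNP-complete. Put $\mathbf S=\mathbf I+\mathbf A_0+\mathbf 1\mathbf 1^\top$, whose entries are 1 or 2. The Motzkin–Straus theorem [12], applied to the complement graph, gives
$$\mathbf x^\top\mathbf S\mathbf x\ge(1+1/\alpha)\Big(\sum_ix_i\Big)^2\qquad(\mathbf x\ge0). \tag{7}$$

**Construction.** Let $s_i=4(2ni^2+i)$. The sum $s_i+s_j$ determines $i+j\in[2,2n]$ and $i^2+j^2$, so it determines the unordered pair $\{i,j\}$. Set
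$$\varepsilon=\frac1{2k(k+1)},\qquad\gamma=1+\frac1k-\varepsilon,\qquad K=\frac{n^2}\varepsilon,$$
and define
$$h_2=1/\gamma,\qquad h_{s_i+s_j}=\mathbf S(i,j),\qquad h_{s_i+1}=-1 .$$
Put $h_\ell=K$ for every other even $\ell$ with $2\le\ell\le2s_n$, and $h_\ell=0$ for all remaining $\ell$. The polynomial $F(x)=\sum_\ell h_\ell x^\ell/\ell$ has degree $O(n^3)$.

**If $\alpha>k$, then $\mathbf H$ is not copositive.** Set $p_1=1$. For $i$ in an independent set of size $k+1$, set $p_{s_i}=1/(\gamma(k+1))$. Set all other entries to zero. Then
$$Q(\mathbf p)=\frac1\gamma-\frac2\gamma+\frac{1+1/(k+1)}{\gamma^2}=-\frac\varepsilon{\gamma^2}\le-\frac\varepsilon4 . \tag{8}$$

**If $\alpha\le k$, then $\mathbf H$ is copositive.** Let $\mathbf p\ge0$, and put $x_i=p_{s_i}$ and $\sigma=\sum_ix_i$. By Eq. (7), the terms of $Q$ with both indices in $\{1,s_1,\dots,s_n\}$ sum to
$$p_1^2/\gamma-2p_1\sigma+\mathbf x^\top\mathbf S\mathbf x\ge(1+1/k-\gamma)\sigma^2\ge\varepsilon\sum_ix_i^2. \tag{9}$$
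Every other negative contribution has the form $-2p_ap_b$, where $a\ge3$ is odd, $b$ is even, and $a+b=s_i+1$ for some $i$. Each index lies in at most $n$ such pairs. Since $2p_ap_b\le(n/\varepsilon)p_a^2+(\varepsilon/n)p_b^2$, their total magnitude is at most
$$K\sum_{\substack{3\le a\le s_n\\ a\text{ odd}}}p_a^2+\varepsilon\sum_{\substack{b\le s_n\\ b\text{ even}}}p_b^2 .$$
For these odd $a$ we have $2a\equiv2\pmod4$ and $2a\ne2$, so $h_{2a}=K$. The diagonal terms of $Q$ thus cover the first sum. In the second sum, the indices $b=s_i$ are covered by Eq. (9). Each other $b$ is covered by its diagonal term, since $h_{2b}\ge1$. Hence $Q(\mathbf p)\ge0$. Theorem 1 now gives the first assertion.

**0/1 networks.** We output $x\mapsto F(\beta x)$ for a suitable $\beta$. If $\alpha\le k$, this polynomial has diminishing returns on all networks for every $\beta>0$. It remains to choose $\beta$, depending only on $n$ and $k$, so that $\alpha>k$ yields a 0/1 counterexample.

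Use the graph $\Gamma_t$ from Theorem 1 with the vector in Eq. (8), for which $\kappa=1$. By Eq. (5), $0\le p_j^{(t)}-p_j\le j2^j/t$. Only the indices $j<2s_n$ affect $Q$, and every $|h_\ell|$ is bounded by a polynomial in $n$. So $t=2^{L}$ gives $Q(\mathbf p^{(t)})\le-\varepsilon/8$, for a fixed polynomial $L=L(n)$.

This graph has $2^{\operatorname{poly}(n)}$ nodes, and its internal node weights are at most 1. Counting closed walks shows that Eq. (6) is a polynomial in $\delta$ of degree at most $2s_n$, with coefficients of magnitude at most $2^{\operatorname{poly}(n)}$. Its lowest term is $\delta^2Q(\mathbf p^{(t)})$. It is therefore negative at $\delta=2^{-L'}$, for a fixed polynomial $L'=L'(n)\ge L$.

Finally, $1/(\gamma(k+1))=2k/N$ with $N=2(k+1)^2-1$. Thus all node weights are integer multiples of $\beta=2^{-L'}/N$. Replace each node $x$ by $w_x/\beta$ mutually non-adjacent copies, and join adjacent classes completely. As in Lemma 2, the resulting 0/1 matrix multiplied by $\beta$ has the same nonzero eigenvalues as the weighted graph $\Gamma_t$. This remains true after deleting the class of $u$, of $v$, or both. So these two classes violate submodularity for $x\mapsto F(\beta x)$. The coefficients of this polynomial have polynomial bit length. □

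## 5 EVALUATIONS ON CONCRETE MEASURES

In this section, we evaluate the criteria exactly to answer two questions:

- **New objectives.** Does copositivity admit measures that earlier conditions miss?
- **Excluded objectives.** Which familiar spectral sums lack diminishing returns?

### 5.1 New Objectives

Suppose that we want to reduce the exponential sum behind natural connectivity while sparing triangles. Let $T(G)=\operatorname{tr}\mathbf A^3/6$ be the weighted number of triangles, and consider
$$C_\theta(G)=\sum_i(e^{\lambda_i}-1)-\theta\,T(G).$$

**Corollary 7.** *$C_\theta$ has diminishing returns on all weighted networks under edge deletion if and only if $\theta\le1$, and under node deletion if and only if $\theta\le1+\sqrt{2/3}$.*

*Proof.* Here $h_2=1$, $h_3=(1-\theta)/2$ and $h_4=1/6$, and all later $h_\ell$ are positive. Theorem 5 gives the edge statement. The entry $h_3$ occurs only in the leading $2\times2$ block of $\mathbf H$. Thus $\mathbf H$ is copositive exactly when that block is, which means $h_3\ge-\sqrt{h_2h_4}$. □

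For $1<\theta\le1+\sqrt{2/3}$, greedy node deletion therefore satisfies Eq. (2), although the measure is not a subgraph sum.

These measures also lie outside the sums of the two known classes, on every interval $(-R,R)$. Suppose that $F$ were such a sum. The measure $\mu$ of Eq. (3) for the summand with operator monotone derivative would satisfy $\int s^{2i-2}d\mu\le1/(2i-1)!$ for all $i$. This forces $\mu$ to be supported at 0. Then $h_3\ge0$, a contradiction.

### 5.2 Excluded Objectives

For homogeneous functions the scale is irrelevant, so the theorems apply directly to 0/1 networks. This covers the graph energy and the powers of the Schatten norms [15].

**Corollary 8.** *Let $q>0$ and fix either operation. The measure $\sum_i|\lambda_i|^q$ has diminishing returns on all 0/1 networks if and only if $q$ is an even integer. The measure $\sum_{\lambda_i>0}\lambda_i^q$ never does.*

*Proof.* By homogeneity, the property at scale 1 implies it at every scale. Theorems 1 and 5 then force $|x|^q$, respectively $\max(x,0)^q$, to be analytic at 0. This happens only for $|x|^q$ with $q$ even. In that case both criteria hold. □

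Copositivity can also leave no room for negative coefficients. Take $F(x)=\cosh x-1+\theta\sinh x$, which gives odd closed walks relative weight $\theta$. If $\theta<0$, the block of $\mathbf H$ on the indices $1$ and $j$, for even $j$, is copositive only if
$$\theta^2\le\frac{(j!)^2}{(2j-1)!}.$$
The right side tends to zero. So on weighted networks, this measure has diminishing returns exactly when $\theta\ge0$, under either operation.

## 6 RELATED WORK

We review earlier work under three headings: (a) connectivity optimization, (b) submodular trace functions and (c) proof techniques.

**Connectivity Optimization.** Chen et al. [5] introduced the subgraph sums and established their diminishing returns. The later paper [6] studies the hardness of optimizing this family and evaluates impacts through eigenvalues. Chan et al. [4] and Massei and Tudisco [11] give algorithms for natural connectivity. These works start from a chosen measure or family. Theorems 1 and 5 determine which continuous spectral sums support their common greedy strategy through diminishing returns.

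**Submodular Trace Functions.** The closest results are those of Audenaert, Hiai and Petz [1] and of Friedland and Gaubert [8]. They prove that $\operatorname{tr}F$ is supermodular on the principal submatrices of a Hermitian matrix when $F'$ is operator monotone. Friedland and Gaubert also prove supermodularity for powers of non-negative matrices by counting closed walks [8, Lemma 4]. For convex, continuously differentiable $F$, Lewin and Sabin [10] show that operator monotonicity of $F'$ is equivalent to monotonicity of an associated relative entropy under contractions. Their converse uses general Hermitian matrices. Corollary 7 shows that adjacency matrices admit a larger class for our property. Bilmes et al. [3] apply submodular spectral functions to the valuation of datasets. Bharali and Holtz [2] study the different question of which matrix functions preserve entrywise non-negativity.

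**Proof Techniques.** The principle that positivity in all dimensions forces a power series goes back to Schoenberg [17] and Rudin [16], for entrywise functions of positive semidefinite matrices. Smoothing a function and extracting the signs of its derivatives from small perturbations follows Horn [9]. Recovering regularity from the differences of a function is in the spirit of de Bruijn [7]. Using the Motzkin–Straus theorem to prove hardness of copositivity is standard, as is encoding pairs by distinct sums.

## 7 CONCLUSIONS

We have characterized the continuous spectral sums with diminishing returns on all weighted undirected networks. Under edge deletion, they are exactly those that are subgraph sums. Under node deletion, they form a larger class described by copositive Hankel matrices, and membership is coNP-complete for polynomials.

Two limitations remain. First, the small scales in the theorems cannot be replaced by one fixed scale. On 0/1 networks, $F(x)=x^4-x^2$ counts four times the two-edge paths plus eight times the 4-cycles, so it has diminishing returns although $h_2<0$. At scale 1 we prove sufficiency, coNP-hardness and Corollary 8, but no full classification. Second, failure of diminishing returns removes the standard proof of Eq. (2). It does not by itself show that the greedy strategy performs poorly.

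## 8 APPENDIX: PROOF OF LEMMA 3

Assume condition (b) of Theorem 1. We first show that certain sums of two values of $F$ are power series, and then recover $F$ from them.

We use Bernstein's theorem [18, Chapter IV] in the following form. *If a continuous function on $[0,Y)$ is non-negative and all its forward differences of every order within $[0,Y)$ are non-negative, then it is the sum on $[0,Y)$ of a power series with non-negative coefficients.*

For $0\le d<R$, put $Y_d=R(R-d)$, with $Y_d=\infty$ if $R=\infty$. For $0\le y<Y_d$, the roots of $z^2-dz=y$ are
$$z_\pm(y)=\frac d2\pm\sqrt{\frac{d^2}4+y},$$
and both lie in $(-R,R)$. Define
$$g_d(y)=F(z_+(y))+F(z_-(y)).$$

**Lemma 9.** *On $[0,Y_d)$, the function $g_d-g_d(0)$ is the sum of a power series with non-negative coefficients.*

*Proof.* Write $g=g_d$. For a real $r\times s$ matrix $\mathbf B$ with $\|\mathbf B\mathbf B^\top\|<Y_d$, put
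$$\mathbf M(\mathbf B)=\begin{bmatrix}d\mathbf I&\mathbf B\\ \mathbf B^\top&\mathbf 0\end{bmatrix}.$$
Taking a Schur complement gives
$$\det(z\mathbf I-\mathbf M(\mathbf B))=z^{s-r}\det\big((z^2-dz)\mathbf I-\mathbf B\mathbf B^\top\big).$$
Hence $\|\mathbf M(\mathbf B)\|<R$. Since $F(0)=0$, we also have
$$\operatorname{tr}F(\mathbf M(\mathbf B))=\operatorname{tr}g(\mathbf B\mathbf B^\top). \tag{10}$$

Suppose that $\mathbf B\ge0$ and that its positive entries form a path in the bipartite graph on its rows and columns. Then Lemma 2 applies to $\mathbf M(\mathbf B)$. To see this, solve $w_xw_y=\mathbf B(x,y)^2$ successively along the path. Then multiply the row weights by a large constant and divide the column weights by the same constant. The products are unchanged, and every row weight now exceeds $d$.

Let $\mathbf P$ be the adjacency matrix of the path on $1,\dots,n$, and let $\mathbf E=\mathbf e_n\mathbf e_n^\top$. Take $c,t>0$ with $2t<c$ and $c+3t<Y_d$. The matrix $\mathbf J=c\mathbf I+t\mathbf P$ is positive definite. Cholesky factorization from the last row gives $\mathbf J=\mathbf B_0\mathbf B_0^\top$, where $\mathbf B_0$ is upper bidiagonal with positive entries on both diagonals. Put $\mathbf B_1=[\mathbf B_0,\sqrt t\,\mathbf e_n]$, so that $\mathbf B_1\mathbf B_1^\top=\mathbf J+t\mathbf E$. Both $\mathbf B_0$ and $\mathbf B_1$ are supported on paths.

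For $n\ge2$, apply Lemma 2 to the nodes of $\mathbf M(\mathbf B_0)$ that represent rows 1 and $n$. By Eq. (10),
$$\operatorname{tr}g(\mathbf J)-\operatorname{tr}g(\mathbf J_{-1})-\operatorname{tr}g(\mathbf J_{-n})+\operatorname{tr}g(\mathbf J_{-1,-n})\ge0. \tag{11}$$
For $n\ge1$, apply it to the nodes of $\mathbf M(\mathbf B_1)$ that represent row 1 and the last column:
$$\operatorname{tr}g(\mathbf J+t\mathbf E)-\operatorname{tr}g((\mathbf J+t\mathbf E)_{-1})-\operatorname{tr}g(\mathbf J)+\operatorname{tr}g(\mathbf J_{-1})\ge0. \tag{12}$$

The parameter $c$ is free, so we can now smooth. Let $\varphi_\eta\ge0$ be a smooth function of integral 1 supported in $(0,\eta)$, and put
$$\tilde g(y)=\int g(y+s)\varphi_\eta(s)\,ds .$$
This function is smooth on $(0,Y_d-\eta)$. Fix $c$ in that interval. Averaging Eqs. (11) and (12) over the values $c+s$ shows that they hold for $\tilde g$ whenever $t$ is small.

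Each matrix in these inequalities has the form $c\mathbf I+t\mathbf K$ for a fixed 0/1 matrix $\mathbf K$. Taylor's theorem gives
$$\operatorname{tr}\tilde g(c\mathbf I+t\mathbf K)=\sum_{j=0}^m\frac{\tilde g^{(j)}(c)}{j!}\,t^j\operatorname{tr}\mathbf K^j+o(t^m).$$
The alternating sums of the traces $\operatorname{tr}\mathbf K^j$ count closed walks of length $j$.

- In Eq. (11), they count the walks that visit both 1 and $n$. The shortest have length $2n-2$.
- In Eq. (12), they count the walks that visit 1 and use the loop at $n$. The shortest have length $2n-1$.

Take $m$ to be the shortest length, divide by $t^m$, and let $t\to0$. As $n$ varies, we obtain $\tilde g^{(m)}(c)\ge0$ for every $m\ge1$.

Thus all forward differences of $\tilde g$ of positive order are non-negative. Letting $\eta\to0$ and using continuity, the same holds for $g$ on $[0,Y_d)$. Bernstein's theorem now applies to $g-g(0)$. □

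*Proof of Lemma 3.* Fix $0<\rho<R$ and $0<\varepsilon<\min(\rho,R-\rho)$. For $0\le d\le\varepsilon$, we have $\rho(\rho+d)<Y_d$. Extend $g_d$ to complex arguments by its power series. Then
$$\Psi_d(x)=g_d\big(x(x+d)\big)$$
is analytic in the complex disk $|x|<\rho$. The function $\Psi_0$ is even, and
$$\Psi_d(x)=F(x+d)+F(-x)\quad(0\le x<\rho),\qquad\Psi_d(-d)=F(d). \tag{13}$$
By the non-negativity of the coefficients in Lemma 9, throughout the disk we have
$$|\Psi_d(x)|\le|g_d(0)|+g_d(\rho(\rho+d))-g_d(0)\le4\max_{|s|\le\rho+\varepsilon}|F(s)| .$$
So the family is uniformly bounded. By Eq. (13), it is continuous in $d$ at each $x\in[0,\rho)$. Vitali's convergence theorem shows that it is continuous in $d$ locally uniformly on the disk. In particular, its integral over $d$ is analytic there.

**The positive half-interval.** Eq. (13) gives
$$F(x+d)-F(x)=\Psi_d(x)-\Psi_0(x)\qquad(0\le x<\rho). \tag{14}$$
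Integrate over $d\in[0,\varepsilon]$, and use the identity
$$\int_x^{x+\varepsilon}F(s)\,ds=\int_0^\varepsilon F(s)\,ds+\int_0^x\big(F(s+\varepsilon)-F(s)\big)\,ds .$$
The result is
$$\varepsilon F(x)=\int_0^\varepsilon F(s)\,ds+\int_0^x\big(\Psi_\varepsilon(s)-\Psi_0(s)\big)\,ds-\int_0^\varepsilon\big(\Psi_s(x)-\Psi_0(x)\big)\,ds .$$
The right side is analytic for $|x|<\rho$. Hence $F$ agrees on $[0,\rho)$ with a function $\hat F$ that is analytic in the whole disk.

**The negative half-interval.** Let $0<d\le\varepsilon$. By Eq. (14) and the identity theorem,
$$\hat F(x+d)-\hat F(x)=\Psi_d(x)-\Psi_0(x)$$
on the convex region where $|x|<\rho$ and $|x+d|<\rho$. Put $x=-d$. Using Eq. (13), $\hat F(0)=0$ and the evenness of $\Psi_0$, we obtain
$$\Psi_0(d)=\hat F(d)+\hat F(-d).$$
This holds for an interval of values of $d$, so $\Psi_0(x)=\hat F(x)+\hat F(-x)$ throughout the disk. For $0\le x<\rho$, Eq. (13) now yields
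$$F(-x)=\Psi_0(x)-F(x)=\hat F(-x).$$
Thus $F=\hat F$ on $(-\rho,\rho)$. Since $\rho<R$ was arbitrary, $F$ equals its Taylor series at 0 on all of $(-R,R)$. □
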